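# Decentralized Diffusion Policies Can Unlearn Cooperation: A Sharp Threshold and a Score-Based Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion policies are used in cooperative multi-agent reinforcement learning (MARL) in the expectation that they reach better equilibria than Gaussian policies. We show that the opposite can happen, even with exact critics and exact scores. An early-stopped diffusion model returns its target convolved with a small Gaussian, and this noise feeds back into training. In the weakest-link game with $n$ agents and effort cost $\kappa$, arbitrarily small noise drives decentralized diffusion policy learning to the worst pure equilibrium once $\kappa$ exceeds a constant multiple of $n^{-1/2}$. This holds from every initial policy, including the optimal one, and the threshold is sharp up to constants. Gaussian policies with the same noise reach the optimum for every $\kappa<1$. We then remove the failure by correcting the training samples and their weights with the policy's own score. With exact critics and scores, the corrected algorithm finds approximate Nash equilibria of continuous-action cooperative Markov games in polynomially many epochs. In concave games it finds the global team optimum.

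## 1 Introduction

A cooperative game can have many Nash equilibria with very different returns, so it matters which one a learning algorithm selects. Decentralized softmax policy gradient (DecSPG) [1] lets each agent reweight its policy by the exponential of its averaged $Q$ function. Zhang, Balim and Li [2] showed that projecting this update onto Gaussian policies can prevent a team from finding a good equilibrium. Building on reweighted score matching [3], they proposed decentralized diffusion policy learning (DDPL), which fits the update with a diffusion model instead. Their experiments suggest that DDPL selects better equilibria.

The theory in [2] leaves this question open. It bounds the Nash gap in finite games by the bound for exact DecSPG plus a term linear in the fitting error. A small Nash gap says nothing about which equilibrium is reached. The bound also depends on the smallest probability that the trajectory ever gives to a best action, and exact softmax updates can need exponentially many epochs [4]. Entropy regularization gives polynomial rates in finite potential games [5], but it uses log-densities, which a diffusion policy does not directly provide.

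We study the error that remains when everything else is exact. A diffusion model stopped at noise level $\sigma$ outputs its target convolved with $\mathcal N(0,\sigma^2I)$. This smoothed law is the usual reference in convergence theory for general targets [6, 7]. The added noise is small and has mean zero, yet we find that it decides the long-run equilibrium.

Our test case is the weakest-link game, the common-reward form of the minimum-effort game [8, 9]. Vanishing logit noise selects the team optimum in this game [10]. Downward drift is known for other adjustment rules, based on dispersed beliefs [11] or random mistakes [12]. Those results do not cover DDPL, whose threshold turns out to differ from the logit threshold by a factor of order $\sqrt n$.

Our remedy draws on two earlier ideas. In symmetric mutation–selection models, the population follows a principal eigenfunction, while the variational principle concerns its square [13]. Claisse, Conforti, Ren and Wang [14] studied a continuous-time flow with this square structure for convex objectives regularized by Fisher information. We give a discrete update that a diffusion model realizes exactly, and we analyze it in nonconcave games.

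**Contributions.** This paper determines how diffusion noise selects equilibria in a standard coordination problem, and shows how to correct the selection.

- First (Section 3), we prove that DDPL converges to the worst pure equilibrium of the weakest-link game when $\kappa\gtrsim n^{-1/2}$, and to the best one when $\kappa\lesssim n^{-1/2}$. Both statements hold from every initialization, up to an error that vanishes with $\sigma$. Gaussian policies reach the best equilibrium for all $\kappa<1$.
- Then (Section 4.1), we introduce midpoint score matching, which makes the diffusion noise act on the square root of the policy.
- Finally (Section 4.2), we prove that the corrected algorithm reaches approximate Nash equilibria at a polynomial rate with no trajectory-dependent constant. In concave games it reaches the team optimum at the same rate.

*Notations.* We write $[n]=\{1,\dots,n\}$, and $-i$ for the agents other than $i$. The vectors $\xi,\xi'$ are independent standard Gaussians, and $N_v$ is the density of $\mathcal N(0,vI)$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$. The symbol $\lesssim$ hides absolute constants only.

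## 2 Preliminaries

### 2.1 Cooperative Multi-Agent Reinforcement Learning

**Identical-Interest Markov Games.** There are $n$ agents, a measurable state space $\mathcal S$, an initial law $\rho^0$, a transition kernel $P$, a common reward $r$, and a discount factor $\gamma\in[0,1)$. Each agent has action space $\mathcal A=[0,1]^d$. A decentralized policy is a product $\pi(a|s)=\prod_i\pi_i(a_i|s)$. Its discounted return is $J(\pi)$, its action-value function is $Q^\pi$, and its normalized discounted state distribution is $d^\pi$. The averaged $Q$ function of agent $i$ is
$$\bar Q_i^\pi(s,a_i)=\mathbb E_{a_{-i}\sim\pi_{-i}(\cdot|s)}Q^\pi(s,a_i,a_{-i}).$$

**Nash Equilibrium (NE).** With suprema taken over stationary policies, we define
$$\text{NE-gap}(\pi)=\max_i\sup_{\pi_i'}J(\pi_i',\pi_{-i})-J(\pi),\qquad J^\star=\sup_\pi J(\pi).$$

### 2.2 Early-Stopped Diffusion Policies

Importance sampling score matching (ISSM) [2] trains a diffusion model on weighted actions. At the population level it learns the scores of the Gaussian smoothings of the weighted law $\mu$. We assume that these scores and the reverse dynamics are exact. Sampling stops at noise level $\sigma>0$, and samples outside $\mathcal A$ are rejected. The fitted policy therefore has density
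$$\mathrm{Fit}_\sigma(\mu)\ \propto\ \mathbf 1_{\mathcal A}\cdot(N_{\sigma^2}*\mu).\tag{1}$$
The same law results from adding Gaussian exploration noise to an exact sample of $\mu$. Inside $\mathcal A$, the gradient of $\log\mathrm{Fit}_\sigma(\mu)$ is the model's score at its last noise level.

## 3 Comparing Diffusion Policies with Gaussian Policies in Large Teams

### 3.1 Decentralized Diffusion Policy Learning

With exact critics and learning rate $\eta>0$, one epoch of DDPL is
$$\pi_i^{k+1}(\cdot|s)=\mathrm{Fit}_\sigma\Big(\pi_i^k(\cdot|s)\,e^{\eta\bar Q_i^{\pi^k}(s,\cdot)}\Big),\qquad i\in[n].\tag{2}$$
At $\sigma=0$ this is exact DecSPG.

### 3.2 Diffusion Noise Selects the Worst Pure Equilibrium

The weakest-link game has one state, $\gamma=0$, and $n\ge2$ agents who choose efforts $a_i\in[0,1]$. The reward is
$$r(a)=\min_i a_i-\frac\kappa n\sum_{i=1}^na_i,\qquad \kappa\in(0,1).\tag{3}$$
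It is concave and Lipschitz. The pure equilibria are the profiles $(x,\dots,x)$, with return $(1-\kappa)x$. Full effort is optimal, so $J^\star=1-\kappa$. Zero effort is the worst pure equilibrium.

**Theorem 3.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Consider update (2) in game (3), started from any decentralized policy. Suppose $\eta\sigma$ is below a positive threshold that depends only on $n$ and $\kappa$.*

*(i) Suppose $\kappa\ge C_0/\sqrt n$, and let $\Lambda=(n\sigma^2/(\kappa\eta))^{1/3}$. For every $k\ge C_0\Lambda/\sigma^2$,*
$$\max_i\mathbb E_{\pi_i^k}[a_i]\le C_0\Lambda,\qquad J(\pi^k)\le C_0\Lambda\,J^\star .$$

*(ii) Suppose $\kappa\le c_0/\sqrt n$. For every sufficiently large $k$,*
$$J(\pi^k)\ge J^\star-C_0\,n^{3/2}(\sigma^2/\eta)^{1/3}.$$

For any fixed cost, a large enough team therefore loses essentially all of its return, even if it starts at the optimum. Reducing $\sigma$ only delays the collapse, which takes $O(\sigma^{-4/3})$ epochs. Exact DecSPG never enlarges the support of a policy, so it would stay at the optimum.

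The mechanism can be seen heuristically. Measure effort in units of $(\sigma^2/\eta)^{1/3}$. Each agent faces a steep drop in value below the others' minimum, and a gentle slope $-\kappa/n$ above it. Reweighting and smoothing balance at a policy of width $\ell\asymp(n/\kappa)^{1/3}$, whose density grows linearly away from the drop. The mass near the drop is then of order $\ell^{-2}$. When $n\ell^{-2}\gg1$, some agent is nearly always below the old minimum, and the drop moves down. This condition is $\kappa\gg n^{-1/2}$.

A Gaussian policy cannot take this skewed shape. To compare, restrict the agents to policies $\mathcal N(m,v)$ with $m\in[0,1]$, and read (3) as a function on $\mathbb R^n$. In each epoch, an agent matches the mean and variance of the normalized measure $N_{\sigma^2}*(\pi_ie^{\eta\bar Q_i})$ and clips the mean to $[0,1]$.

**Proposition 3.2.** *For every $n\ge2$, $\kappa\in(0,1)$ and $\eta>0$, and every common Gaussian initial policy, the Gaussian iterates satisfy*
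$$\lim_{\sigma\to0}\ \liminf_{k\to\infty}J(\pi^k)=J^\star .$$

Both results are proved in Appendix A.

## 4 Score-Corrected Diffusion Policy Learning

The heuristic suggests a repair. If the density grew quadratically away from the drop, the mass near it would be of order $\ell^{-3}\asymp\kappa/n$, and the threshold would not depend on $n$. We therefore make the noise act on the *square root* of the policy.

### 4.1 Midpoint Score Matching

**Algorithm Design.** Fix an agent and a state. Let $\pi$ be the current policy, a positive density on $\mathcal A$, and let $f>0$ be a bounded reweighting function. Draw $a\sim\pi$ and set $a'=a+2\sigma\xi$. Train the diffusion model on the midpoint $(a+a')/2$ with weight
$$w=f(a)f(a')\sqrt{\frac{\pi(a')}{\pi(a)}}=f(a)f(a')\exp\Big(\frac12\int_0^1\nabla\log\pi\big(a+t(a'-a)\big)\cdot(a'-a)\,dt\Big),\tag{4}$$
and set $w=0$ if $a'\notin\mathcal A$. The weight uses only the existing score network along a short segment. Square-root density ratios also appear in locally balanced Markov chain proposals [15].

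Extend functions on $\mathcal A$ by zero, and define
$$T\chi=\mathbf 1_{\mathcal A}\cdot(N_{2\sigma^2}*\chi).$$
The operator $T$ is self-adjoint on $L^2(\mathcal A)$ and satisfies $0\preceq T\preceq I$.

**Theoretical Guarantee.** The correction is exact at every noise level.

**Lemma 4.1.** *Let $\mu$ be the weighted law of the midpoint, and let $\chi=f\sqrt\pi$. Then*
$$\sqrt{\mathrm{Fit}_\sigma(\mu)}=T\chi/\|T\chi\|.$$

We attach to the new policy its *roughness*
$$R=\log\frac{\langle\chi,T\chi\rangle}{\|T\chi\|^2}\ \ge0.\tag{5}$$
This is a discrete analogue of $\sigma^2/4$ times the Fisher information. Its numerator is the mean of (4) with $a'=a+\sqrt2\sigma\xi$. Its denominator is $\mathbb E[w]$ times the acceptance probability of the new sampler.

### 4.2 The Full Score-Corrected Algorithm

The roughness enters the critic as a running cost, in the way that entropy does in soft policy iteration [16].

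**Algorithm 1 (Score-Corrected DDPL).** Set $\eta=1/20$. Obtain $\pi_i^0$ and $R_i^0$ by applying one midpoint update with $f\equiv1$ to a starting policy with positive density. For $k=0,1,\dots$:

1. *Q update.* Solve
$$\tilde Q^k(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\tilde V^k(s'),\qquad \tilde V^k(s)=\mathbb E_{\pi^k}\tilde Q^k(s,\cdot)-\frac1\eta\sum_iR_i^k(s).$$
Let $A_i^k(s,a_i)=\mathbb E_{\pi_{-i}^k}\tilde Q^k(s,a_i,\cdot)-\mathbb E_{\pi^k}\tilde Q^k(s,\cdot)$.
2. *Policy update.* Every agent $i$ simultaneously applies midpoint score matching with $f=1+\eta A_i^k(s,\cdot)$. This gives $\pi_i^{k+1}(\cdot|s)$ and $R_i^{k+1}(s)$.

In a game with one state, the roughness cancels in $A_i^k$ and need not be computed.

**Assumption 4.2.**

(i) *Scale and regularity.* We have $r\in[0,1-\gamma]$. For every $V:\mathcal S\to[-1,1]$, the function $r(s,a)+\gamma\mathbb E_{s'\sim P(\cdot|s,a)}V(s')$ is $L$-Lipschitz in each $a_i$, where $L\ge1$.

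(ii) *Coverage.* There is a probability measure $\nu$ with $d^\pi\le M\nu$ for all stationary $\pi$.

(iii) *Initialization.* For all $s$, $\sum_iR_i^0(s)\le(1-\gamma)\eta$.

For finite $\mathcal S$, part (ii) always holds with $M=|\mathcal S|$. Part (iii) holds for any fixed state-independent starting densities once $\sigma$ is small, because $T\chi\to\chi$. For uniform starting policies, $R_i^0\le-\log\langle1,T1\rangle\le-\log(1-2d\sigma)$ whenever $2d\sigma<1$.

**Theorem 4.3.** *Under Assumption 4.2, the values $\tilde V^k(s)$ of Algorithm 1 are nondecreasing in $k$. For every $K\ge1$,*
$$\frac1K\sum_{k=0}^{K-1}\text{NE-gap}(\pi^k)\ \lesssim\ \frac{nM}{1-\gamma}\left((Ld\sigma)^{2/3}+\frac{\sqrt d}{\sigma K^{1/4}}\right).\tag{6}$$
*Suppose in addition that $r(s,\cdot)$ is concave and $P(\cdot|s,a)$ is affine in $a$. Then the same bound holds for $\frac1K\sum_{k<K}\big(J^\star-J(\pi^k)\big)$.*

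The NE-gap in (6) allows arbitrary deviations in the continuous action space. For a target gap $\alpha\le1$, let $\alpha'=(1-\gamma)\alpha/(nM)$. From uniform starting policies, it suffices to take $\sigma\asymp\alpha'^{3/2}/(Ld)$ and $K\asymp L^4d^6/\alpha'^{10}$. The proof also shows that $\mathbb E[w^2]\le4\,\mathbb E[w]^2$ in every epoch, whatever the dimension and the noise level.

After rescaling the reward, the second part applies to game (3). The corrected algorithm thus reaches the optimum for every $n$ and $\kappa$. The gain does not come from replacing the exponential by a polynomial, since our proof of Theorem 3.1 also covers the uncorrected weight $(1+\eta A_i)^2$.

## 5 Conclusions & Limitations

A diffusion policy can implement the softmax update with arbitrarily little noise and still select the worst pure equilibrium of a concave cooperative game. In the weakest-link game this happens once the team has more than order $\kappa^{-2}$ agents, while Gaussian policies succeed at every team size. A correction computed from the score turns the same noise into a regularizer with polynomial convergence guarantees.

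**Limitations.** All results use the population model (1). They do not cover critic error, score error, the bias of a finite-step sampler, or clipping in place of rejection. Theorem 4.3 counts epochs rather than samples, and its exponents are not optimized. Theorem 3.1 uses the kink of the minimum, and we have not computed its constants. We report no experiments.

## A Theoretical Results for Section 3

### A.1 Proof of Theorem 3.1

The proof traps all policies behind a moving profile. Lemma A.1 reduces this to a differential inequality, which Steps 2 and 3 verify.

**Step 1: Rescaling.** Let
$$h=(\sigma^2/\eta)^{1/3},\qquad \tau=(\eta\sigma)^{2/3},\qquad D=1/h,\qquad \varepsilon=\kappa/n.$$
In the coordinate $x=a_i/h$, update (2) reads
$$\pi_i^{k+1}\propto\mathbf 1_{[0,D]}\cdot N_\tau*\big(e^{\tau U_i^k}\pi_i^k\big).\tag{7}$$
Here $(U_i^k)'=\prod_{j\ne i}S_j^k-\varepsilon$ almost everywhere, and $S_j^k(x)=\pi_j^k((x,\infty))$. Hence
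$$(U_i^k)'(x)\le G\big(\max_jS_j^k(x)\big)\tag{8}$$
holds with $G_\downarrow(z)=2z^{n-1}-\varepsilon/2$.

In the reflected coordinate $x=(1-a_i)/h$, the update again has the form (7). There, (8) holds with $G_\uparrow(z)=2\varepsilon-\frac12(1-z)^{n-1}$. The factors of two allow any weight whose logarithmic derivative with respect to the critic value lies in $[\eta/2,2\eta]$.

Call $\varphi:\mathbb R\to\mathbb R$ *admissible* if:

- it is smooth and odd, with $\varphi'(0)=0<\varphi'''(0)$;
- it is positive and log-concave on $(0,\infty)$;
- the ratios $\varphi^{(j)}/\varphi$ are bounded on $[1,\infty)$ for $j\le5$.

Given $c>0$, let $S$ and $\bar x$ be the survival function and the mean of the density proportional to $e^{cx}\varphi(x)\mathbf 1_{x>0}$. Suppose that
$$\sup_{x>0}\Big[\Big(\frac{\varphi''}{2\varphi}\Big)'(x)+G(S(x))\Big]<0.\tag{9}$$
By Lemma A.1, for small $\tau$ every $\pi_i^k$ then has mean at most $(D-kc\tau)_++2\bar x$.

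**Step 2: A descending profile.** For $\ell\ge1$, take
$$g(x)=x-\arctan x,\qquad \varphi(x)=g(x)\operatorname{sech}(x/\ell),\qquad c=1/(2\ell).$$
The function $g'=x^2/(1+x^2)$ is log-concave on $(0,\infty)$, and hence so is its integral $g$. It follows that $\varphi$ is admissible.

With $p=xg'/g$ and $\theta(y)=\tanh(y)/y$, we have
$$\frac{\varphi''}{2\varphi}=\frac{1}{(1+x^2)^2\,g(x)/x}-\frac{p(x)\,\theta(x/\ell)}{\ell^2}+\frac{1-2\operatorname{sech}^2(x/\ell)}{2\ell^2}.$$
Since $g$ is convex on $(0,\infty)$, the ratio $g(x)/x$ increases, so the first term has a strictly negative derivative. This derivative is asymptotic to $-6x^{-3}$ at zero and to $-4x^{-5}$ at infinity. It is therefore at most $-2c_1\omega(x)$, where $\omega(x)=x^{-3}(1+x)^{-2}$ and $c_1\in(0,1]$ is absolute.

The functions $p,\theta,\theta'$ are bounded, and $|p'|\lesssim(1+x)^{-2}$. The derivative of the other two terms is thus $O(\ell^{-2}(1+x)^{-2}+\ell^{-3})$. Since $\ell^{-2}(1+x)^{-2}\le\omega^{2/5}(\ell^{-3})^{3/5}$, Young's inequality gives an absolute constant $C_1\ge1$ with
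$$\Big(\frac{\varphi''}{2\varphi}\Big)'\le-c_1\omega+C_1\ell^{-3}.\tag{10}$$

Set $\ell^3=8C_1/\varepsilon$. The function $e^{cx}\varphi$ has total mass of order $\ell^2$ on $(0,\infty)$, and $\bar x\lesssim\ell$. For $x\le\ell$ we have $1-S(x)\gtrsim\min(x^4,x^2)/\ell^2$. Since $(n-1)/\ell^2\gtrsim(\kappa^2n)^{1/3}$, there is an absolute $c_2>0$ with
$$2S(x)^{n-1}\le2\exp\big(-c_2(\kappa^2n)^{1/3}\min(x^4,x^2)\big)\le c_1\omega(x),\qquad 0<x\le\ell.$$
The last inequality holds once $\kappa^2n$ exceeds an absolute constant, because $\omega$ blows up at zero and decays only polynomially. For $x>\ell$, monotonicity of $S$ gives $2S(x)^{n-1}\le c_1\omega(\ell)\le\varepsilon/8$.

Together with (10), this bounds the left side of (9) by $-\varepsilon/4$ for $G=G_\downarrow$. After $D/(c\tau)=2\ell h/\sigma^2$ epochs, every mean effort is therefore $O(\ell h)$ in the original units. Finally, $\ell h\asymp\Lambda$ and $r(a)\le(1-\kappa)\frac1n\sum_ia_i$. This proves (i).

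**Step 3: An ascending profile.** We now use the reflected coordinate. The polynomial $\Phi(z)=z^3(1-z^2)(11-7z^2)$ has only real roots, so it is log-concave on $(0,1)$. Direct computation gives
$$\frac{\Phi''}{2\Phi}=\frac3{z^2}-\frac{126}{11-7z^2},\qquad\Big(\frac{\Phi''}{2\Phi}\Big)'\le-6\quad\text{on }(0,1).$$

Let $B$ and $\ell/B$ be large, and set $\varphi(x)=\Phi(x/\ell)$ on $[0,\ell-2B]$. On $[\ell-2B,\ell-B]$, the function
$$u_0(x)=\frac{d}{dx}\log\Phi(x/\ell)=-\frac1{\ell-x}+O(1/\ell)$$
is decreasing, lies in $[-2/B,0]$, and has $j$-th derivative $O(B^{-j-1})$ for $j\le4$.

Let $\zeta$ be a rescaled smooth cutoff that increases from $0$ to $1$ across this interval. Continue $\varphi$ by
$$(\log\varphi)'=u:=(1-\zeta)u_0-2\zeta/B,$$
with $u=-2/B$ beyond $\ell-B$, and extend it to an odd function. Then $u$ is nonincreasing, and $\varphi$ is admissible.

Take $c=1/\ell$. The function $e^{cx}\varphi$ has total mass of order $\ell$, and $\bar x\lesssim\ell$. Since $\varphi(\ell-2B)\lesssim B/\ell$, we get $S(\ell-2B)\lesssim B^2/\ell^2$. For $x\ge\ell-2B$, we have $(\varphi''/\varphi)'=u''+2uu'=O(B^{-3})$.

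Fix an absolute $B$ so that $(\varphi''/2\varphi)'\le1/8$ on this range. Then take $\ell=C_2\sqrt n$, with $C_2$ large enough that $S(\ell-2B)\le1/(2n)$. If $c_0$ is small, then $\varepsilon\le\min(\ell^{-3},1/32)$. For $G=G_\uparrow$, the bracket in (9) is at most
$$-6\ell^{-3}+2\varepsilon<0\quad(x\le\ell-2B),\qquad\quad \tfrac18+2\varepsilon-\tfrac14<0\quad(x\ge\ell-2B).$$
Hence $\mathbb E[1-a_i]\lesssim h\sqrt n$ for all large $k$. Since $r(a)\ge J^\star-\sum_i(1-a_i)$, this proves (ii). ∎

#### A.1.1 Supporting Details

**Lemma A.1 (Moving barrier).** *Let $\varphi$ be admissible, and let $c>0$ be such that $e^{cx}\varphi$ is integrable on $(0,\infty)$. Let $G:[0,1]\to\mathbb R$ be continuous and nondecreasing, and assume (9). Then there is $\tau_0=\tau_0(\varphi,c,G)>0$ with the following property. For $\tau\le\tau_0$ and any $D>0$, all policies on $[0,D]$ that follow (7), with Lipschitz $U_i^k$ satisfying (8), obey*
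$$\mathbb E_{\pi_i^k}[x]\le(D-kc\tau)_++2\bar x .$$

*Proof.* Let $\varphi_\pm$ be the positive and negative parts of $\varphi$. The function $\varphi_\tau=N_\tau*\varphi$ is odd and is positive on $(0,\infty)$. Define
$$\chi=e^{cx}\varphi_+,\qquad \rho=e^{cx}\varphi_\tau\mathbf 1_{x>0},$$
and write $\chi_b,\rho_b$ for their translates by $b$. Let $S_\tau$ be the survival function of the normalized $\rho$. Constants in this proof may depend on $\varphi$, $c$ and $G$.

**Step 1: A discrete form of (9).** Admissibility and oddness give $|\varphi^{(j)}(x+z)|\le Ce^{C|z|}\varphi(x)$ for $x\ge1$, $z\in\mathbb R$ and $j\le5$. Also, $x\chi(x)$ is integrable because $\chi$ is log-concave and integrable. By dominated convergence, as $\tau\to0$ we have $S_\tau\to S$ uniformly, and the mean of $\rho$ tends to $\bar x$.

Taylor's formula for the heat equation gives
$$\varphi_\tau=\varphi+\frac\tau2\varphi''+\tau^2E,\qquad E=\frac14\int_0^1(1-t)\,N_{t\tau}*\varphi^{(4)}\,dt.$$
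Uniformly in $\tau\le1$, we have $|E|+|E'|\le C\varphi$ on $[1,\infty)$. On $(0,1]$ we have $\varphi\asymp x^3$ and $|E'|\le C$, and $|E|\le Cx$ because $E$ is odd. The positive ratio $\beta=\varphi_\tau/\varphi$ therefore satisfies
$$\beta=1+O(\tau)(1+x^{-2}),\qquad\beta'=\tau\Big(\frac{\varphi''}{2\varphi}\Big)'+O(\tau^2)(1+x^{-3}).$$
Since $(\varphi''/2\varphi)'\sim-6x^{-3}$ at zero, the bracket in (9) is at most $-\delta(1+x^{-3})$ for some $\delta>0$. For all small $\tau$ we conclude that
$$\beta'+\tau G(S_\tau)\beta\le0\quad\text{on }(0,\infty).\tag{11}$$

**Step 2: The likelihood-ratio order.** Let $F$ be integrable, positive on $(b,\infty)$ and zero elsewhere. For a nonzero finite measure $\mu$, write $\mu\preccurlyeq F$ if the restriction of $\mu$ to $(b,\infty)$ has density $uF$ with $u$ nonincreasing. We use two standard facts about this order [17].

(a) After normalization, $\mu$ is stochastically smaller than $F$.

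(b) The ratio $(N_\tau*\mu)/(N_\tau*F)$ is nonincreasing on $\mathbb R$.

Fact (a) holds because the two normalized densities cross at most once on $(b,\infty)$. For (b), note that $y+\tau(\log N_\tau*\mu)'(y)$ is the mean of $\mu$ reweighted by $N_\tau(y-\cdot)$. Reweighting both sides preserves $\preccurlyeq$, so (a) compares these means.

**Step 3: Induction.** Let $b_k=(D-kc\tau)_+$. We claim that $\pi_i^k\preccurlyeq\rho_{b_k}$ for all $i$ and $k$. This holds at $k=0$, since there is no mass above $D$.

Assume the claim at epoch $k$, and write $b=b_k$. By (a) and (8), we have $(U_i^k)'(b+x)\le G(S_\tau(x))$. By (11), the function $e^{\tau U_i^k(b+x)}\beta(x)$ is then nonincreasing on $(0,D-b)$. Hence
$$\mu:=e^{\tau U_i^k}\pi_i^k\preccurlyeq\chi_b.$$
Since $\chi$ is log-concave, we also have $\mu\preccurlyeq\chi_{b'}$ for $b'=\max(b,c\tau)=b_{k+1}+c\tau$.

Completing the square gives
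$$(N_\tau*\chi_{b'})(b_{k+1}+x)=e^{-c^2\tau/2}\,e^{cx}\,(N_\tau*\varphi_+)(x).$$
Fact (b), applied to $\varphi_-\preccurlyeq\varphi_+$, shows that
$$\frac{N_\tau*\varphi_+}{\varphi_\tau}=\Big(1-\frac{N_\tau*\varphi_-}{N_\tau*\varphi_+}\Big)^{-1}$$
is nonincreasing on $(0,\infty)$. Combining these two displays with (b) for $\mu\preccurlyeq\chi_{b'}$ yields $N_\tau*\mu\preccurlyeq\rho_{b_{k+1}}$. Restriction to $[0,D]$ preserves this relation because $b_{k+1}\ge0$.

This proves the claim. The bound on the mean follows from (a), since $\rho$ has mean at most $2\bar x$ for small $\tau$. ∎

### A.2 Proof of Proposition 3.2

By symmetry, all agents share one policy $\mathcal N(m_k,v_k)$. Up to an additive constant, $\bar Q_i(m_k+\sqrt{v_k}z)=\sqrt{v_k}\,q(z)$, where
$$q'(z)=\mathbb P(\xi>z)^{n-1}-\kappa/n.$$
The function $q'$ is bounded and strictly decreasing, and $\mathbb E q'(\xi)=(1-\kappa)/n>0$.

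Let $Z_\theta$ have density proportional to $e^{-z^2/2+\theta q(z)}$. Integration by parts gives
$$\mathbb EZ_\theta=\theta\,\mathbb Eq'(Z_\theta),\qquad\operatorname{Var}Z_\theta=1+\theta\operatorname{Cov}\big(Z_\theta,q'(Z_\theta)\big).$$
Thus $\operatorname{Var}Z_\theta<1$ for all $\theta>0$, and $\mathbb EZ_\theta>0$ on some interval $(0,\theta_0]$. With $\theta_k=\eta\sqrt{v_k}$, the update is
$$m_{k+1}=\operatorname{clip}_{[0,1]}\big(m_k+\sqrt{v_k}\,\mathbb EZ_{\theta_k}\big),\qquad v_{k+1}=v_k\operatorname{Var}Z_{\theta_k}+\sigma^2.$$

Fix $\bar v>0$ with $\eta\sqrt{2\bar v}\le\theta_0$. By compactness, $v(1-\operatorname{Var}Z_{\eta\sqrt v})\ge\delta$ on $[\bar v,v_0+2\bar v]$ for some $\delta>0$. Suppose $\sigma^2\le\min(\delta/2,\bar v)$. Then $v_k$ falls by at least $\delta/2$ whenever $v_k\ge\bar v$, and it cannot jump from below $\bar v$ to above $2\bar v$.

Eventually, therefore, $v_k\in[\sigma^2,2\bar v]$. On this interval the increment of the mean has a positive lower bound, so $m_k=1$ for all large $k$. Then $J^\star-\sqrt{2n\bar v}\le J(\pi^k)\le J^\star$. Since $\bar v$ can be arbitrarily small, the claim follows. ∎

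## B Theoretical Results for Section 4

### B.1 Proof of Lemma 4.1

The midpoint is $m=a+\sigma\xi$. By (4), its weighted law has unnormalized density $\mathbb E[\chi(m-\sigma\xi)\chi(m+\sigma\xi)]$. Convolving with $N_{\sigma^2}$ gives
$$\mathbb E\big[\chi(x+\sigma\xi'-\sigma\xi)\,\chi(x+\sigma\xi'+\sigma\xi)\big]=(N_{2\sigma^2}*\chi)(x)^2,$$
because $\xi'-\xi$ and $\xi'+\xi$ are independent with law $\mathcal N(0,2I)$. Restricting to $\mathcal A$ and normalizing proves the lemma. ∎

### B.2 Proof of Theorem 4.3

We omit the state when it is fixed. Write
$$\psi_i^k=\sqrt{\pi_i^k},\qquad f_i^k=1+\eta A_i^k,\qquad\lambda_i^k=\|T(f_i^k\psi_i^k)\|,\qquad\Delta_k=\sum_i\|\psi_i^{k+1}-\psi_i^k\|^2.$$
Lemma 4.1 says that $\lambda_i^k\psi_i^{k+1}=T(f_i^k\psi_i^k)$. Since advantages have mean zero, $\langle f_i^k\psi_i^k,\psi_i^k\rangle=1$.

**Step 1: Monotone improvement.** We show by induction that $|\tilde V^k|\le1$. This holds at $k=0$ by Assumption 4.2. At epoch $k$ it implies $|\tilde Q^k|\le1$ and $f_i^k\in[0.9,1.1]$.

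Drop the indices $i,k$, and use primes for epoch $k+1$. We can write $\psi=T\chi_0$ with $\chi_0\ge0$, and then $e^R=\langle\chi_0,T\chi_0\rangle$ by (5). Let $\chi=f\psi$. Cauchy–Schwarz for the form defined by $T$ gives
$$1=\langle\chi,T\chi_0\rangle^2\le e^R\langle\chi,T\chi\rangle=e^R\lambda\langle f\psi,\psi'\rangle.\tag{12}$$
Also, $e^{R'}=\langle f\psi,\psi'\rangle/\lambda$. Hence
$$R-R'\ge-2\log\langle f\psi,\psi'\rangle\ge2-2\langle f\psi,\psi'\rangle.$$
Adding $\eta\,\mathbb E_{\pi_i'}A_i=\langle f\psi',\psi'\rangle-1$ yields
$$\eta\,\mathbb E_{\pi_i'}A_i+R-R'\ge\langle f(\psi'-\psi),\psi'-\psi\rangle\ge0.9\,\|\psi'-\psi\|^2.$$

Sum over the agents and apply Lemma B.1. Since $(0.9-8\eta)/\eta=10$,
$$\mathbb E_{\pi^{k+1}}\tilde Q^k-\frac1\eta\sum_iR_i^{k+1}\ \ge\ \tilde V^k+10\Delta_k.$$
The left side is the evaluation operator of epoch $k+1$ applied to $\tilde V^k$. This operator is a monotone contraction, so $\tilde V^{k+1}\ge\tilde V^k+10\Delta_k$. Moreover, $\tilde V^{k+1}\le1$ because roughness is nonnegative. This closes the induction. It also shows that $\tilde Q^k$ is nondecreasing in $k$, and that
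$$\sum_{k\ge0}\Delta_k(s)\le1/5\quad\text{for every }s.\tag{13}$$

We record two further bounds. First, $\sum_iR_i^k=\eta(\mathbb E_{\pi^k}\tilde Q^k-\tilde V^k)\le0.1$, so (12) and $\|T\|\le1$ give $\lambda\in[0.8,1.1]$. Second, $\mathbb E[w]\ge\lambda^2$ and $\mathbb E[w^2]\le1.1^4\,\mathbb E[\pi(a')/\pi(a)]\le1.1^4$. This proves the bound on the weights stated after the theorem.

**Step 2: A common error measure.** All gaps are at most $1$. We may therefore assume $Ld\sigma\le1$ and $\sqrt d/\sigma\le K^{1/4}$. Define
$$e_i^k=\log\frac{\max f_i^k}{\lambda_i^k}.$$
We have $\lambda\le\|\chi\|\le\sqrt{\max f}$ and $\max f\ge1$. We also have $e^{R'}\le\|\chi\|/\lambda$. Consequently,
$$0\le\max A_i^k\lesssim e_i^k,\qquad R_i^{k+1}\le e_i^k.\tag{14}$$

**Step 3: The error is small on average.** Fix a window length $W\le K$, and let $q_k=\mathbb E_{\pi^k}\tilde Q^k\in[-1,1]$. Lemma B.1 gives $\|\pi^{m+1}-\pi^m\|_1\le2\sqrt{\Delta_m}$. Since $\tilde Q^k$ is nondecreasing, for $k\le j\le k+W$ we have
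$$\mathbb E_{\pi_{-i}^j}\tilde Q^j(a_i,\cdot)\ge\mathbb E_{\pi_{-i}^k}\tilde Q^k(a_i,\cdot)-2\sum_{m=k}^{j-1}\sqrt{\Delta_m},\qquad q_j\le q_{k+W}+2\sum_{m=j}^{k+W-1}\sqrt{\Delta_m}.$$
Thus $A_i^j\ge A_i^k-\omega_k$ pointwise, where
$$\omega_k=q_{k+W}-q_k+2\sum_{m=k}^{k+W-1}\sqrt{\Delta_m}\ \ge0.$$
Telescoping, Cauchy–Schwarz and (13) give $\sum_{k<K}\omega_k\lesssim W\sqrt K$.

Let $t=(\sigma^2\sqrt d/L)^{1/3}$, which lies in $[\sigma,1]$. Choose a cube $\mathcal C\subseteq\mathcal A$ of side $t$ that contains a maximizer of $A_i^k$. Let $\varphi\ge0$ be its first Dirichlet eigenfunction, a product of sines, with $\|\varphi\|=1$. The heat kernel dominates the heat kernel killed outside $\mathcal C$, so $T\varphi\ge e^{-\pi^2d\sigma^2/t^2}\varphi$. By self-adjointness,
$$\lambda_i^j\langle\varphi,\psi_i^{j+1}\rangle\ \ge\ e^{-\pi^2d\sigma^2/t^2}\big(\min_{\mathcal C}f_i^j\big)\langle\varphi,\psi_i^j\rangle.\tag{15}$$

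The kernel of $T$ varies by a factor of at most $e^{d/(4\sigma^2)}$ over $\mathcal A\times\mathcal A$. Since $\max\psi_i^k\ge1$, we get $\psi_i^k\ge e^{-d/(4\sigma^2)}$ on $\mathcal A$. With $\int\varphi=(8t/\pi^2)^{d/2}$, this gives
$$e^{-d/\sigma^2}\le\langle\varphi,\psi_i^k\rangle\le1\quad\text{for all }k.$$

Take logarithms in (15) and sum over the window. Since $A_i^k$ is $L$-Lipschitz and $f_i^j\in[0.9,1.1]$,
$$\log\max f_i^k-\frac1W\sum_{j=k}^{k+W-1}\log\lambda_i^j\ \lesssim\ \omega_k+Lt\sqrt d+\frac{d\sigma^2}{t^2}+\frac d{\sigma^2W}.$$
Now average over $k<K$. Replacing the window average by $\log\lambda_i^k$ changes the result by $O(W/K)$, because $\log\lambda_i^k$ is bounded. The choice $W=\lceil\sqrt d\,K^{1/4}/\sigma\rceil\le K$ gives, for every $i$ and $s$,
$$\frac1K\sum_{k<K}e_i^k(s)\ \lesssim\ (Ld\sigma)^{2/3}+\frac{\sqrt d}{\sigma K^{1/4}}.\tag{16}$$

**Step 4: The Nash gap.** Roughness is nonnegative, so $J(\pi^k)\ge\mathbb E_{\rho^0}\tilde V^k$. For any stationary policy $\hat\pi$, telescoping $\tilde V^k$ along its trajectory gives
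$$J(\hat\pi)-J(\pi^k)\le\frac1{1-\gamma}\,\mathbb E_{s\sim d^{\hat\pi}}\Big[\mathbb E_{\hat\pi}\tilde Q^k(s,\cdot)-q_k(s)+\frac1\eta\sum_jR_j^k(s)\Big].\tag{17}$$
If $\hat\pi$ differs from $\pi^k$ only for agent $i$, then $\mathbb E_{\hat\pi}\tilde Q^k-q_k\le\max A_i^k$. By (14), for $k\ge1$ the bracket is at most a constant times the nonnegative quantity $\sum_j(e_j^k+e_j^{k-1})$. The epoch $k=0$ contributes at most $1/K$ to the average. Applying $d^{\hat\pi}\le M\nu$ and (16) proves (6).

**Step 5: Concave games.** Now $\tilde Q^k(s,\cdot)$ is concave. Let $a^\star$ maximize it, and define $z_i(a_i)=a_i^\star-a_i$. Concavity gives
$$\max\tilde Q^k-q_k\le\sum_i\mathbb E_{\pi_i^k}\big[z_i\cdot\nabla A_i^k\big].\tag{18}$$

Fix $i,k$ and use the notation of Step 1. Let $u=N_{2\sigma^2}*\chi$, so that $u=\lambda\psi'$ on $\mathcal A$. Consider
$$I=\int\chi\,(2z\cdot\nabla u-d\,u).$$
Write $I$ as a double integral and symmetrize it. Using $z(x)-z(y)=-(x-y)$ and $xN_{2\sigma^2}(x)=-2\sigma^2\nabla N_{2\sigma^2}(x)$, we obtain $I=2\sigma^2\int\chi\,\operatorname{div}\nabla u$. The Fourier multiplier of $N_{2\sigma^2}$ is $e^{-\sigma^2|\omega|^2}$. Plancherel's theorem and $xe^{-x}\le1-e^{-x}$ therefore give
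$$-I\le2\big(\|\chi\|^2-\langle\chi,T\chi\rangle\big)\le2\big(\max f-\lambda\langle f\psi,\psi'\rangle\big)\lesssim e_i^k+\|\psi'-\psi\|.$$

Let $I'$ be the same integral with its first factor $\chi=f\psi$ replaced by $f\psi'$. We have $|z|\le\sqrt d$, $\|u\|\lesssim1$, $\|\nabla u\|\lesssim1/\sigma$ and $d\le1/\sigma$. Hence $|I-I'|\lesssim(\sqrt d/\sigma)\|\psi'-\psi\|$.

The field $z$ has divergence $-d$, and its outward normal component on $\partial\mathcal A$ is nonpositive. The divergence theorem gives
$$I'=\frac1\lambda\int_{\mathcal A}f\operatorname{div}(z\,u^2)\le-\frac1\lambda\int_{\mathcal A}(z\cdot\nabla f)\,u^2=-\lambda\eta\,\mathbb E_{\pi_i'}[z\cdot\nabla A_i].$$
Replacing $\pi_i'$ by $\pi_i$ changes the last expectation by at most $2L\sqrt d\,\|\psi'-\psi\|$, and $L\le1/\sigma$. Altogether,
$$\mathbb E_{\pi_i^k}\big[z_i\cdot\nabla A_i^k\big]\ \lesssim\ e_i^k+\frac{\sqrt d}\sigma\sqrt{\Delta_k}.$$
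By (13), the last term has average at most $\sqrt d/(\sigma\sqrt K)$. Insert this bound into (18), and then into (17) with an arbitrary stationary $\hat\pi$. Averaging as in Step 4 completes the proof. ∎

#### B.2.1 Supporting Details

**Lemma B.1 (Simultaneous updates).** *Let $\pi=\prod_i\psi_i^2$ and $\pi'=\prod_i\psi_i'^2$ be product densities with $\psi_i,\psi_i'\ge0$, and let $\Delta=\sum_i\|\psi_i'-\psi_i\|^2$. For $|Q|\le1$, let $A=Q-\mathbb E_\pi Q$ and $A_i=\mathbb E_{\pi_{-i}}A$. Then*
$$\|\pi'-\pi\|_1\le2\sqrt\Delta,\qquad\Big|\mathbb E_{\pi'}A-\sum_i\mathbb E_{\pi_i'}A_i\Big|\le8\Delta.$$

*Proof.* Let $\Psi=\bigotimes_i\psi_i$ and $\Psi'=\bigotimes_i\psi_i'$. Write $\psi_i'=c_i\psi_i+v_i$ with $v_i\perp\psi_i$. Then $c_i\in[0,1]$, $\sum_i(1-c_i)=\Delta/2$ and $\sum_i\|v_i\|^2\le\Delta$. Hence $\|\Psi'-\Psi\|^2=2(1-\prod_ic_i)\le\Delta$, and Cauchy–Schwarz gives the first claim.

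Since $\langle A\Psi,\Psi\rangle=0$, we have
$$\mathbb E_{\pi'}A=2\langle A\Psi,\Psi'\rangle+\langle A(\Psi'-\Psi),\Psi'-\Psi\rangle,$$
$$\mathbb E_{\pi_i'}A_i=2\langle A\Psi,v_i\otimes\psi_{-i}\rangle+\langle A_i(\psi_i'-\psi_i),\psi_i'-\psi_i\rangle.$$
As $|A|\le2$, the difference in the second claim is at most $4\Delta+4\|F\|$, where
$$F=\Psi'-\Big(\prod_ic_i\Big)\Psi-\sum_iv_i\otimes\psi_{-i}.$$

Expand $\Psi'$ into orthogonal tensor products. The terms of $F$ with exactly one factor $v_i$ have total squared norm
$$\sum_i\|v_i\|^2\Big(1-\prod_{j\ne i}c_j\Big)^2\le\Delta^2/2.$$
The terms with at least two such factors have total squared norm at most $\sum_{i<j}\|v_i\|^2\|v_j\|^2\le\Delta^2/2$. Thus $\|F\|\le\Delta$, which proves the second claim. ∎
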